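# Local folk theorems near regular mixed equilibria, at every discount factor

Claude

*Autonomous unpublished manuscript*

**Keywords:** Game theory; Repeated games; Subgame-perfect equilibria; Mixed actions; Folk theorem; Markov chain games

## Abstract

Folk theorems describe the subgame-perfect payoffs of patient players. Much less is known for a given discount factor, with mixed actions and no public correlation. We first treat finite repeated games with perfect monitoring whose stage-game has a regular non-pure Nash equilibrium. At *every* positive discount factor, take any compact subset of the relative interior of the convex hull of the equilibrium payoffs. Once contracted far enough toward that Nash payoff, it consists entirely of exact equilibrium payoffs.

We then turn to generic stage-games with several Nash equilibria. With two players, the payoff set always has positive area. If the players have equally many actions, a local folk theorem holds at each completely mixed equilibrium: every sufficiently short step from its payoff toward a strictly individually rational vector gives an equilibrium payoff. Finally, in large games with independent uniform payoffs, the folk theorem holds globally at any fixed positive discount factor, up to an arbitrarily small margin and with probability tending to one.

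## 1. Introduction

Repeated games are the standard model of lasting relationships between self-interested agents, in economics as well as in computer science. Their central result is the folk theorem. Under a dimension condition, every feasible and strictly individually rational payoff is the payoff of a subgame-perfect equilibrium (SPE) when the discount factor $\gamma$ is close enough to one [1]. Patient players do not need a public correlating device for this, because they can alternate between action profiles over time [2,3].

When $\gamma$ is given, the SPE payoffs are characterized by self-generation [4], but their shape is hard to determine. The algorithms of [5,6] assume pure actions and public correlation. Without correlation, the payoff set can be nonconvex however patient the players are [7], and Berg and Kitti [8] showed that pure-action payoffs form fractals.

Burkov and Chaib-draa [9] took up the unrestricted model, in which players mix privately and observe only realized actions. They asked what the set of equilibria is for a given $\gamma$, and their algorithm ASPEQ returns hypercubes of approximate equilibrium payoffs. Open sets of exact payoffs have been obtained from belief-free strategies [10] and from the self-supporting sets of Berg and Schoenmakers [11], the closest work to ours. These constructions rely on a continuum of equilibria in a single augmented game. A generic game offers no such continuum when $\gamma$ is small.

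In this paper, we show that private mixing convexifies the payoff set locally, with no patience at all. One regular non-pure stage equilibrium suffices for the set to have nonempty interior in its affine hull at every $\gamma>0$ (Theorem 1). For generic games with several stage equilibria, we deduce positive area in the two-player case. If the players also have equally many actions, we obtain a local folk theorem at each completely mixed equilibrium (Theorem 2). We then treat generic games in which grim trigger sustains a non-Nash profile, large random games, and Markov chain games with two distinct return paths to the initial state.

## 2. Example and motivation

Consider the Battle of the Sexes, one of the test games of [9].

| | $\mathsf O$ | $\mathsf F$ |
|---|---|---|
| $\mathsf O$ | 1, 2 | 0, 0 |
| $\mathsf F$ | 0, 0 | 2, 1 |

*Fig. 1. Battle of the Sexes.*

It has two pure equilibria and a mixed one with payoff $v^*=(2/3,2/3)$. For $\gamma<1/3$, a pure SPE can only move between the two pure equilibria. Its possible payoffs form a Cantor set of dimension $\log2/\log(1/\gamma)$. With mixed actions and $\gamma=0.05$, the computation in [9] shrinks toward the three stage equilibrium payoffs. One would expect a finer resolution to reveal another Cantor set.

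In fact, the set contains a solid wedge at $v^*$ for every $\gamma>0$. Suppose the players use the mixed equilibrium and are promised a small bonus $x$ after $(\mathsf O,\mathsf F)$. Once their probabilities adjust, their payoff changes by about $(2\gamma/9)x$. The same holds for $(\mathsf F,\mathsf O)$.

After $k$ periods there are thus $2^k$ histories of miscoordination, all with the same first-order weight. Each can lead, after a delay, to any of the three stage equilibria. The resulting payoffs approximate a small triangular grid with $2^k$ steps on a side. The size of the grid depends on $\gamma$, but its relative fineness does not. Smaller grids can therefore fill its gaps.

This is only a first-order calculation. In a general game, the weights are matrices that may be singular, expanding and noncommuting, and the remaining errors must be removed exactly. Our proof is related in spirit to the convexification of large sums of sets [12] and to results on sums of fractals [13].

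## 3. Definitions

**Stage-games.** There are $n\ge2$ players with finite action sets $A_i$ and a payoff function $r:A\to\mathbb R^n$, where $A=\prod_iA_i$. We extend $r$ multilinearly to mixed actions and to signed weights. A vector $v$ is *individually rational* if $v_i\ge\min_{\alpha_{-i}}\max_{a_i}r_i(a_i,\alpha_{-i})$ for every $i$.

**Repeated games.** Players randomize independently and observe the realized action profiles $a^t$. There is no correlating device and no communication. Payoffs are $(1-\gamma)\mathbb E\sum_{t\ge0}\gamma^tr(a^t)$, with $\gamma\in(0,1)$. We write $U$ for the set of SPE payoffs. Its *bounding box* is $\prod_i[\min_{v\in U}v_i,\max_{v\in U}v_i]$.

**Regular equilibria.** Let $\alpha^*$ be a stage Nash equilibrium with payoff $v^*$ and supports $S_i$. Put $S=\prod_iS_i$, $d_i=|S_i|-1$ and $d=\sum_id_i$. Let $\Theta$ be the $d$-dimensional space of profiles $\beta$ in which each $\beta_i\in\mathbb R^{S_i}$ has sum zero.

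For a perturbation $x:A\to\mathbb R^n$, the linearized indifference conditions of the game $r+x$ are
$$
\sum_{j\ne i}r_i(a_i,\beta_j,\alpha^*_{-ij})+x_i(a_i,\alpha^*_{-i})=u_i
\qquad(1\le i\le n,\ a_i\in S_i). \tag{1}
$$
This is a square system in $(\beta,u)\in\Theta\times\mathbb R^n$. The equilibrium is *regular* if the system is nonsingular and every action outside $S_i$ is strictly worse for player $i$. In almost every game, all equilibria are regular [14].

At a regular non-pure equilibrium, at least two players mix. Otherwise every $\beta\in\Theta$ would solve (1) with $x=0$ and a suitable $u$.

**Rank and equalizers.** Let $J:\Theta\to\mathbb R^n$ be the derivative of $r$ at $\alpha^*$. By indifference, $J_i\beta=\sum_{j\ne i}r_i(\beta_j,\alpha^*_{-j})$. We say that $\alpha^*$ has *full rank* if $J$ is onto. For two players, this means that neither function $r_i(\alpha_i^*,\cdot)$ is constant on the opponent's support.

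An *equalizer* of player $i$ is a mixed action $\lambda$ on $S_i$ such that $r_i(\lambda,a_j,\alpha^*_{-ij})=v_i^*$ for all $j\ne i$ and $a_j\in S_j$.

**Filling.** A set $X$ *fills* a convex set $W$ *at* $v$ if, for every compact subset $K$ of the relative interior of $W$, there is $t_0>0$ such that
$$
v+t(K-v)\subseteq X\qquad\text{for all }t\in[0,t_0].
$$

## 4. Continuation promises and self-generation

### 4.1. Self-generation

A set $W$ *generates* $v$ if there are continuation promises $w:A\to W$ such that $v$ is a Nash equilibrium payoff of the *augmented game* $(1-\gamma)r+\gamma w$. We use the following standard facts [4,15].

- The set $U$ is nonempty and compact, and it consists exactly of the points that it generates.
- A bounded set that generates each of its own points is contained in $U$.

### 4.2. The effect of a small promise

**Lemma 1.** *Let $\alpha^*$ be regular. For $x$ near zero, the game $r+x$ has a unique equilibrium near $\alpha^*$, whose payoff $f(x)$ is analytic in $x$. There are vectors $\xi_j(a_j)\in\mathbb R^n$ with the following property. If $\Xi(a)$ has columns $\xi_1(a_1),\dots,\xi_n(a_n)$ and $M(a)=\alpha^*(a)\Xi(a)$, then*
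$$
Df(0)x=\sum_{a\in S}M(a)x(a),\qquad
\sum_{a_j\in S_j}\alpha_j^*(a_j)\xi_j(a_j)=e_j,\qquad
\sum_{a\in S}M(a)=I. \tag{2}
$$

**Proof.** Any nearby equilibrium has support $S$, because unused actions are strictly worse. The analytic implicit function theorem gives the first assertion and identifies $Df(0)x$ with the solution $u$ of (1).

This solution is linear in the numbers $x_j(a_j,\alpha^*_{-j})$. Writing their coefficients as $\alpha_j^*(a_j)\xi_j(a_j)$ gives the first formula. A constant perturbation $x\equiv y$ gives $u=y$, which proves the other two. □

With promises $v^*+x(a)$ and $x$ small, the augmented game therefore has an equilibrium payoff $v^*+F(x)$, where
$$
F(x)=(1-\gamma)\Big[f\Big(\frac{\gamma x}{1-\gamma}\Big)-v^*\Big],
\qquad DF(0)x=\gamma\sum_{a\in S}M(a)x(a). \tag{3}
$$
If every $x(a)$ lies in $U-v^*$, then so does $F(x)$.

### 4.3. Forks

Let $X\subset\mathbb R^n$ be compact, with $0\in X$. A *fork* for $X$ is an analytic map $G(x,z)\in\mathbb R^n$, defined for $x,z$ near zero in $\mathbb R^n$, with two properties.

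- **(F1)** $G(0,0)=0$, and the partial derivatives $P=D_xG(0,0)$ and $Q=D_zG(0,0)$ are invertible.
- **(F2)** If $Y$ is bounded and every $y\in Y$ equals $G(x,z)$ for some $x\in X\cup Y$ and $z\in X$, then $Y\subseteq X$.

In particular, $G(x,z)\in X$ for all small $x,z\in X$. In applications, $x$ and $z$ are promises attached to disjoint sets of histories.

## 5. Equilibrium payoffs in repeated games

### 5.1. The main result

**Theorem 1 (The main theorem).** *Let $\alpha^*$ be a regular non-pure equilibrium of the stage-game, with payoff $v^*$. For every $\gamma\in(0,1)$:*

1. *$U$ fills its convex hull at $v^*$. In particular, $U$ has nonempty interior in its affine hull.*
2. *If $\alpha^*$ has full rank and no player's payoff is constant on $U$, then $U$ fills its bounding box at $v^*$.*
3. *Under the assumptions of part 2, every player $i$ without an equalizer has SPE payoffs both above and below $v_i^*$. If no player has an equalizer, $U$ contains a neighborhood of $v^*$ in $\mathbb R^n$.*

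Payoffs are nonconstant, for instance, when each player has two distinct stage equilibrium payoffs, the condition of Benoît and Krishna [16]. The proof rests on five more lemmas.

### 5.2. Theoretical analysis

**Lemma 2.** *Let $\alpha^*$ be regular and non-pure. Put $X=U-v^*$, and let $C$ be the closed convex cone generated by $X$. Then $\gamma X\subseteq X$, $M(a)C\subseteq C$ for all $a\in S$, and $X$ has a fork with $PC=QC=C$.*

**Proof.** Playing $\alpha^*$ once and then switching unconditionally to an SPE shows that $\gamma X\subseteq X$. For $x\in X$, evaluate $F$ with $\gamma^kx$ at $a$ and zero elsewhere. The result lies in $X$ for large $k$. Dividing by $\gamma^{k+1}$ and passing to the limit gives $M(a)x\in C$. Hence $M(a)C\subseteq C$.

The determinant is linear in each column, so (2) gives $\sum_a\alpha^*(a)\det\Xi(a)=1$. Choose $b\in S$ with $\Xi(b)$ invertible. Take two mixing players and fix an alternative action in the support of each. Obtain $b^1,b^2,b^3$ from $b$ by switching the first player, the second player, and both. Comparing columns,
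$$
\Xi(b)=\Xi(b^1)+\Xi(b^2)-\Xi(b^3).
$$
The polynomial $\det\sum_ls_lM(b^l)$ is therefore nonzero. It cannot vanish on a product of infinite sets, so it is nonzero at some point $s_l=\gamma^{k_l}$ with integers $k_l\ge0$.

Let $G(x,z)$ be the value of $F$ with $x$ at $b$, $\gamma^{k_l}z$ at $b^l$, and zero elsewhere. Then
$$
P=\gamma M(b),\qquad Q=\gamma\sum_l\gamma^{k_l}M(b^l),
$$
so (F1) holds. For $Y$ as in (F2), the bounded set $U\cup(v^*+Y)$ generates each of its points. Thus (F2) holds too.

By (2), both $P$ and $I-P$ are nonnegative combinations of the $M(a)$, so both map $C$ into itself. Put $L=C\cap(-C)$. Then $PL=L$, and $P$ induces an invertible map modulo $L$. The closed pointed cone $C/L$ is generated by its extreme rays. If $y$ spans such a ray, the decomposition $y=Py+(I-P)y$ forces $Py$ to be a positive multiple of $y$. Hence $P(C/L)=C/L$, and so $PC=C$. The same argument applies to $Q$. □

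The next two lemmas study the linearization of a fork. Let $P,Q$ be invertible linear maps of a Euclidean space $V$. Call a closed set $T\subseteq V$ *stable* if
$$
0\in T,\qquad\gamma T=T,\qquad PT+QT\subseteq T.
$$
A *word* of length $k$ is one of the $2^k$ formal products of $k$ factors $P$ or $Q$. By induction, any distinct words $\omega_1,\dots,\omega_m$ of a common length satisfy
$$
\omega_1T+\dots+\omega_mT\subseteq T. \tag{4}
$$

**Lemma 3.** *A stable set $T\ne\{0\}$ contains a nonzero convex cone $D$ whose span is invariant under $P$ and $Q$. If zero is a convex combination of nonzero points of $T$, then $D$ can be chosen to be a subspace.*

**Proof.** Take a finite nonempty set $Y\subset T\setminus\{0\}$. In the second case, choose it so that a strictly positive combination of its points vanishes. Then $\operatorname{cone}Y=\operatorname{span}Y$.

Restrict each word to $\operatorname{span}Y$ and multiply it by an integer power of $\gamma$ so that its norm lies in $[\gamma,1]$. These normalized words belong to a compact set of linear maps. By the pigeonhole principle and compactness, there is a map $R\ne0$ every neighborhood of which contains arbitrarily many normalized words of a common length.

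By (4) and closedness, $R(y_1+\dots+y_m)\in T$ whenever all $y_l\in T\cap\operatorname{span}Y$. Finite sums of points $\gamma^jy$, with $y\in Y$, are dense in $\operatorname{cone}Y$. Thus $T$ contains the nonzero convex cone $R(\operatorname{cone}Y)$, which is a subspace in the second case.

Choose a convex cone $D\subseteq T$ of maximal dimension, maximizing only over subspaces in the second case. If $D'$ is any other maximizer, then $PD+QD'\subseteq T$, so maximality gives $P\operatorname{span}D=Q\operatorname{span}D'$. Hence all maximizers have the same span. Since $PD$ and $QD$ are maximizers, this span is invariant. □

**Lemma 4.** *Let $T$ be stable and span $V$, and let $C$ be the closed convex cone generated by $T$.*

*(a) $T$ has nonempty interior.*

*(b) If $PC=QC=C$, then $T=C$.*

**Proof.** We prove both parts by induction on $\dim V$, dimension zero being trivial. If $L$ is an invariant subspace, then $\overline{T+L}/L$ is stable and spans $V/L$.

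(a) Take $D$ from Lemma 3 and put $L=\operatorname{span}D$, $T_1=QPT$ and $D_1=Q^2D$. The cone $D_1$ spans $L$, and
$$
T_1+D_1+PT=Q(PT+QD)+PT\subseteq T. \tag{5}
$$
By induction, $\overline{T_1+L}=QP(\overline{T+L})$ contains a ball $B(c_0,2\rho)$.

Fix $q$ in the relative interior of $D_1$. Choose a power $\kappa$ of $\gamma$ so small that $\kappa\|P\|<1$, $\kappa|Pc_0|\le\rho$, and $q'=q-\kappa Pq$ is still in that relative interior. Put $\eta=\kappa\rho/\|P^{-1}\|$.

Choose a finite set $Z\subset T_1+L$ that comes within $\eta$ of every point of $B(c_0,2\rho)$. For a sufficiently large $s$, we have $Z+sq'\subset T_1+D_1$. Set $c=c_0+sq$ and $E=B(c,\rho)$.

For $y\in E$, the point $y-\kappa Pc-sq'=c_0+(y-c)-\kappa Pc_0$ belongs to $B(c_0,2\rho)$. Hence $y-\kappa Pc$ is within $\eta$ of some $z\in T_1+D_1$. By the choice of $\eta$, we can write $y=z+\kappa Py'$ with $y'\in E$. Now (5) gives
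$$
\sup_{y\in E}\operatorname{dist}(y,T)\le\kappa\|P\|\sup_{y\in E}\operatorname{dist}(y,T).
$$
Therefore $E\subseteq T$.

(b) The compact set $\Sigma=\{y\in T:\gamma\le|y|\le1\}$ generates the same cone as $T$.

Suppose first that $0\in\operatorname{conv}\Sigma$. Lemma 3 gives a nonzero invariant subspace $L\subseteq T$. By induction in $V/L$, we have $\overline{T+L}=C$. Since $P(T+L)=PT+QL\subseteq T$, taking closures gives $C=PC\subseteq T$.

Suppose now that $0\notin\operatorname{conv}\Sigma$. Then $\operatorname{cone}T$ is already closed, and some linear functional $\varphi$ satisfies $\varphi(y)\ge|y|$ on $C$. Put $\nu=\dim V$.

Let $y\in C\setminus\{0\}$, and let $\omega$ be any word. Since $C=\omega C$, Carathéodory's theorem writes $y$ as a positive combination of at most $\nu$ points of $\omega T$. Keep the term on which $\varphi$ is largest, and round its coefficient down to an integer power of $\gamma$. This gives $z\in\omega T$ with
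$$
y-z\in C,\qquad\varphi(y-z)\le(1-\gamma/\nu)\varphi(y).
$$
Apply this step to the successive remainders, using each word of length $k$ once. By (4), $\operatorname{dist}(y,T)\le(1-\gamma/\nu)^{2^k}\varphi(y)$. Letting $k\to\infty$ gives $y\in T$. □

We now pass from the linearization to exact payoffs.

**Lemma 5.** *Let $X$ have a fork. Let $V=\operatorname{span}X$, let $C$ be the closed convex cone generated by $X$, and put*
$$
T=\{y:\operatorname{dist}(\gamma^ky,X)=o(\gamma^k)\text{ as }k\to\infty\}.
$$

*(a) If $T$ spans $V$, then $X$ has nonempty interior in $V$.*

*(b) If $\gamma X\subseteq X$ and $PC=QC=C$, then $X$ fills $C$ at zero.*

**Proof.** The functions $y\mapsto\operatorname{dist}(y,\gamma^{-k}X)$ are 1-Lipschitz. Hence $T$ is closed, and the convergence defining it is uniform on its compact subsets. Clearly $0\in T=\gamma T\subseteq C$.

For $y,z\in T$, choose points $y_k=\gamma^ky+o(\gamma^k)$ and $z_k=\gamma^kz+o(\gamma^k)$ in $X$. Then
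$$
G(y_k,z_k)=\gamma^k(Py+Qz)+o(\gamma^k)\in X,
$$
so $PT+QT\subseteq T$. In case (b) we have $X\subseteq T$. In both cases, then, $T$ spans $V$, the maps $P,Q$ restrict to automorphisms of $V$, and $T$ is stable. By Lemma 4, $T$ has interior in $V$, and $T=C$ in case (b).

We claim that $G$ maps $V\times V$ into $V$ near the origin. Otherwise there is $\varphi\perp V$ such that the analytic function $\varphi\cdot G$ has a nonzero Taylor term on $V\times V$. Since $\varphi\cdot G(y_k,z_k)=0$, the lowest such homogeneous term vanishes on $T\times T$. This is impossible, because $T$ has interior.

Let $K$ be a compact subset of the interior of $QT$ in $V$. We show that
$$
\gamma^kK\subseteq X\quad\text{for all large }k. \tag{6}
$$
Enlarge $K$ so that it contains a ball of $V$, with center $c$. Fix $j\ge1$ such that $K-\gamma^jPc\subseteq QT$. For $y\in K$, choose $z\in X$ with
$$
z=\gamma^kQ^{-1}(y-\gamma^jPc)+o(\gamma^k).
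$$
The implicit function theorem in $V$ solves $G(x,z)=\gamma^ky$, with
$$
x=P^{-1}(\gamma^ky-Qz)+o(\gamma^k)=\gamma^{k+j}c+o(\gamma^k).
$$
Both errors are uniform in $y\in K$. Thus $x\in\gamma^{k+j}K$ once $k\ge k_0$. Applying (F2) to $Y=\bigcup_{k\ge k_0}\gamma^kK$ proves (6).

Part (a) follows by taking $K$ to be a ball. In part (b), $QT=C$, and we apply (6) to $\{sy:\gamma\le s\le1,\ y\in K\}$ to cover all small scales. □

It remains to identify the cone.

**Lemma 6.** *Let $\alpha^*$ be regular and of full rank. Let $C$ be a closed convex cone that lies in no coordinate hyperplane and satisfies $M(a)C\subseteq C$ for all $a\in S$. Then $C$ has nonempty interior and is an intersection of a possibly empty family of half-spaces $\{y:\pm y_i\ge0\}$. Only players with an equalizer occur in this family.*

**Proof.** For $\beta\in\Theta$, put
$$
x_i^\beta(a_i)=J_i\beta-\sum_{j\ne i}r_i(a_i,\beta_j,\alpha^*_{-ij}).
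$$
This function has mean zero under $\alpha_i^*$, and $(\beta,J\beta)$ solves (1) for $x=x^\beta$. Hence
$$
J\beta=\sum_j\sum_{a_j\in S_j}\alpha_j^*(a_j)\,x_j^\beta(a_j)\,\xi_j(a_j). \tag{7}
$$
Since $J$ is onto, (7) implies:

$(*)$ If $\varphi\cdot\xi_j(a_j)$ is independent of $a_j$ for every $j$, then $\varphi=0$.

For each $j$, choose $y\in C$ with $y_j\ne0$. If $a,a'\in S$ differ only in coordinate $j$, then $\operatorname{span}C$ contains
$$
(\Xi(a)-\Xi(a'))y=y_j\big(\xi_j(a_j)-\xi_j(a_j')\big).
$$
By $(*)$, no nonzero vector is orthogonal to $C$. So $C$ has interior.

The dual cone $\{\varphi:\varphi\cdot y\ge0\text{ for all }y\in C\}$ is therefore pointed, and its extreme rays determine $C$. It is preserved by the matrices $M(a)^{\mathsf T}$, whose sum is $I$. A vector $\varphi$ spanning an extreme ray is thus an eigenvector of each of them:
$$
\varphi\cdot\xi_j(a_j)=\theta(a)\varphi_j\quad\text{for all }j\text{ and }a\in S,
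\qquad\theta(a)\ge0. \tag{8}
$$
If two coordinates $\varphi_i,\varphi_j$ were nonzero, $\theta$ would depend only on $a_i$ and also only on $a_j$. It would be constant, contradicting $(*)$. We may therefore take $\varphi=\pm e_i$.

By (8), the $i$th coordinate of $\xi_j(a_j)$ then vanishes for $j\ne i$ and is nonnegative for $j=i$. By (2), $\lambda(a_i)=\alpha_i^*(a_i)\,e_i\cdot\xi_i(a_i)$ is a mixed action. Coordinate $i$ of (7) becomes
$$
\sum_{j\ne i}r_i(\lambda,\beta_j,\alpha^*_{-ij})=0.
$$
Take $\beta_j=a_j-\alpha_j^*$, with all other components zero. This shows that $\lambda$ is an equalizer. □

Together, these lemmas prove Theorem 1. By Lemmas 2 and 5(b), $U$ fills $v^*+C$ at $v^*$. This set contains $\operatorname{conv}U$ and has the same affine hull, which gives part 1. Under the assumptions of part 2, Lemma 6 shows that $v^*+C$ contains the bounding box, which has nonempty interior. This gives part 2. If player $i$ has no equalizer, then $C$ contains both $e_i$ and $-e_i$, so $v_i-v_i^*$ takes both signs on $U$. If this holds for every player, $v^*$ is interior to the box, and part 3 follows from part 2. □

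### 5.3. Generic games

We call a stage-game *generic* if it has the following properties, none of which involves $\gamma$.

- **(G1)** All equilibria are regular. If there are several, at least one is non-pure.
- **(G2)** Distinct equilibria give different payoffs to every player.
- **(G3)** At every equilibrium, all the matrices $\Xi(a)$ are invertible.
- **(G4)** Every equilibrium with $d\ge n$ has full rank, and player $i$ has no equalizer at any equilibrium with $2d_i<d$.

**Theorem 2.** *Let the stage-game be generic and have more than one Nash equilibrium.*

1. *For every $\gamma\in(0,1)$, $U$ has nonempty interior in its affine hull. It fills its bounding box at the payoff of every equilibrium with $d\ge n$. If $n=2$, it has positive area.*
2. *(Local folk theorem.) Suppose that all players have equally many actions and that $\alpha^*$ is a completely mixed equilibrium. For every $\gamma\in(0,1)$, $U$ fills the set of individually rational vectors at $v^*$. If $n\ge3$, then $v^*$ is an interior point of $U$.*
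3. *For all sufficiently small $\gamma>0$, $U$ is the closure of its interior in its affine hull. Its volume in that hull is positive, but is $O(\gamma^k)$ for every $k$ as $\gamma\to0$.*

The next lemma justifies the word "generic".

**Lemma 7.** *For fixed action sets, the nongeneric games lie in the zero set of a nonzero polynomial.*

**Proof.** The nongeneric games form a semialgebraic set, so it suffices to show that this set is null. Property (G1) holds almost everywhere, by Harsanyi [14] and Gül, Pearce and Stacchetti [17].

Fix a game satisfying (G1), and add to each $r_i$ a function $h_i(a_{-i})$. This changes neither its finitely many equilibria nor their regularity. By Fubini's theorem, it suffices to verify (G2)–(G4) for almost every $h$.

Distinct regular equilibria $\alpha,\alpha'$ satisfy $\alpha_{-i}\ne\alpha'_{-i}$ for each $i$. Otherwise their supports would coincide, and $\beta=\alpha'-\alpha$ would give a nonzero solution of (1) with $x=0$. Thus $h_i(\alpha_{-i})-h_i(\alpha'_{-i})$ is a nonzero linear function of $h$, which gives (G2).

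Now fix an equilibrium. By varying $h_i$, we can make $J_i$ any linear function of $\beta_{-i}$. In (1), the solution $\beta$ does not depend on $h$, and $u$ depends on it affinely. So each $\Xi(a)$ is affine in $h$. When $J=0$, averaging (1) with weights $\alpha_i^*$ gives $u=x(\alpha^*)$, and hence $\Xi(a)=I$. Each $\det\Xi(a)$ is therefore a nonzero polynomial in $h$, which gives (G3).

Suppose that $d\ge n$, and choose $d_j$ coordinates for each $\beta_j$. At least two players mix. Each row of $J$ can thus use at least one coordinate, and any two rows together can use all $d$. By Hall's theorem, the rows can be assigned distinct coordinates. Some $n\times n$ minor of $J$ is therefore a nonzero polynomial in $h$.

Finally, as $\lambda$ varies, the derivatives of $r_i(\lambda,\cdot)$ along $\beta_{-i}$ lie in an affine set of dimension at most $d_i$, inside a space of dimension $d-d_i$. Varying $h_i$ translates this set arbitrarily. If $2d_i<d$, almost every translate misses zero, so there is no equalizer. □

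**Proof of Theorem 2.** By (G1), there is a regular non-pure equilibrium. It has $d\ge2$. By (G2), no player's payoff is constant on $U$. Part 1 now follows from Theorem 1 and (G4).

In part 2, we have $d\ge n$. If $n\ge3$, then $2d_i<d$ for all $i$, so $v^*$ is interior by Theorem 1.

Let $n=2$, and let $K$ be a compact set of strictly individually rational vectors. If player $i$ has no equalizer, $v_i^*$ is interior to the $i$th side of the bounding box. If the player has one, it guarantees $v_i^*$ against every action. Then $v_i^*$ is the minmax value and the lower end of that side, and $v_i>v_i^*$ on $K$. Consequently $v^*+s(K-v^*)$ lies in the interior of the box for small $s>0$, and part 1 applies.

For part 3, let $\gamma$ be small and restrict promises to $\operatorname{conv}r(A)$. By upper hemicontinuity and Lemma 1, each augmented game has exactly one equilibrium near each stage equilibrium, and no others. Its payoff is $c\gamma$-Lipschitz in the promises, in the maximum norm, with $c$ independent of $\gamma$. Assume $c\gamma<1$.

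Applying self-generation $k$ times describes $U$ as the set of root values of $|A|$-ary trees of depth $k$. Internal nodes are labeled by stage equilibria, and leaves carry arbitrary points of $U$. For a fixed labeling, the root values form a set of diameter at most $(c\gamma)^k\operatorname{diam}U$. Giving all leaves the same value shows that this set contains a translate of $\gamma^kU$, and hence relative interior points of $U$. Such points are therefore dense.

The number of labelings depends on $k$ but not on $\gamma$. Since the affine hull has dimension at least one, the volume is $O(\gamma^k)$. □

## 6. Extensions

### 6.1. Nash reversion

Theorem 1 leaves out games whose only stage equilibrium is pure, such as the prisoner's dilemma. In these games, an augmented game can supply the mixing. We say that *grim trigger sustains* $a\in A$ if the following is an SPE: play $a$ until someone deviates, and then play a fixed stage equilibrium forever.

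**Theorem 3.** *For almost every stage-game and all but finitely many $\gamma$, the following holds. If grim trigger sustains a profile that is not a stage equilibrium, then $U$ has nonempty interior in its affine hull. If also $n=2$, it has positive area.*

**Proof.** Let $a$ be the sustained profile and $v^*$ the reversion payoff. In almost every game, all coordinates of $r(a)-v^*$ are nonzero. For reversion to a pure profile, this says that payoff entries are distinct. For reversion to a regular non-pure equilibrium, every player has a mixing opponent, and the argument for (G2) applies. Theorem 1 and (G4) then settle the non-pure case.

Suppose that the reversion equilibrium is a pure profile $a^*$. Let $g=(1-\gamma)r+\gamma w$, where $w(a)=r(a)$ and $w=r(a^*)$ elsewhere. Let $\pi$ be the polynomial of Lemma 7. If $\pi(r)\ne0$, then $\pi(g)$ is a polynomial in $\gamma$ that is nonzero at $\gamma=0$. There are finitely many pairs $(a,a^*)$, so $g$ is generic for all but finitely many $\gamma$. Now normalize $r(a^*)=0$, so that $0\in U$ and $\gamma U\subseteq U$.

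The profile $a$ is an equilibrium of $g$ by assumption. So is $a^*$, because each $g(b)$ is a positive multiple of $r(b)$. By (G1), $g$ has a regular non-pure equilibrium. Its support $S$ contains three distinct profiles other than $a$.

Replace the zero promises at these profiles by small vectors $x,z,u$, and let $H(x,z,u)$ be the payoff of the nearby equilibrium. This map is analytic and sends small triples in $U^3$ into $U$. By (G3), its three partial derivatives are invertible near the origin.

For large $j$, the map $p\mapsto H(\gamma^jp,\gamma^jp,0)$ is a contraction of $U$. Let $p$ be its fixed point, and set
$$
X=U-p,\qquad G(x,z)=H\big(\gamma^j(p+x),\gamma^j(p+z),0\big)-p.
$$
Then (F1) holds. For $Y$ as in (F2), the set $U\cup\bigcup_{l=0}^j\gamma^l(p+Y)$ generates each of its points, those with $l\ge1$ by playing $a^*$. So $G$ is a fork for $X$.

Here $V=\operatorname{span}X=\operatorname{span}U$. For $u\in U$ and large $k$, we have $H(\gamma^jp,\gamma^jp,\gamma^ku)\in U$. The set $T$ of Lemma 5 therefore contains an invertible linear image of $U$. It spans $V$, and Lemma 5(a) gives the first claim.

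Placing $\gamma^ku$ at any $b\in S\setminus\{a\}$ and differentiating shows that the matrix $M(b)$ of $g$ preserves $V$. As these matrices sum to $I$ over $S$, all of them preserve $V$. Moreover, $V$ contains $r(a)$ and so lies in no coordinate hyperplane. For $n=2$, (G4) and Lemma 6 give $V=\mathbb R^2$. □

### 6.2. A global folk theorem for large random games

For a fixed generic game, Theorem 2 shows that the filled region becomes tiny as $\gamma\to0$. The situation changes if we fix $\gamma$ and let the game grow.

**Theorem 4.** *Fix $n\ge2$, $\gamma\in(0,1)$ and $\epsilon\in(0,1/4)$. Give each player $m$ actions, and draw all payoffs independently and uniformly from $[0,1]$. With probability tending to one as $m\to\infty$,*
$$
[\tfrac12+\epsilon,\,1-\epsilon]^n\subseteq U\subseteq[\tfrac12-\epsilon,\,1]^n,
$$
*while every pure-strategy SPE payoff lies in $[1-\epsilon,1]^n$.*

The cube $[\frac12,1]^n$ is the limit of the feasible and individually rational sets. The next lemma uses a truncated second moment of a likelihood ratio, a method familiar from submatrix detection [18].

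**Lemma 8.** *Fix $x\in(\frac12,1)^n$ and $\eta>0$. With probability tending to one, the random game has a mixed profile $\alpha$ such that, for every $i$,*
$$
r_i(a_i,\alpha_{-i})\le x_i+\eta\ \text{ for all }a_i,
\qquad
r_i(a_i,\alpha_{-i})\ge x_i-\eta\ \text{ whenever }\alpha_i(a_i)>0. \tag{9}
$$

**Proof.** We may assume that $x_i\pm\eta\in(\frac12,1)$. Let $\mathcal I$ be the Cramér rate function of the uniform distribution, which is positive and strictly increasing on $(\frac12,1)$. Let $p_i$ be the exponential tilt of that distribution with mean $y_i=x_i-\eta/2$. Then $\log p_i$ is bounded and $\int p_i\log p_i=\mathcal I(y_i)$.

Choose integers $k_i\sim c\,\mathcal I(x_i)(\log m)^{1/(n-1)}$, where $c^{n-1}\prod_j\mathcal I(x_j)=1$. Put $k=\sum_ik_i$ and $\ell_i=\prod_{j\ne i}k_j$. Then $\ell_i\mathcal I(x_i)\sim\log m$. For some fixed $\tau\in(0,\frac12)$ and all large $m$, we have $\ell_i\mathcal I(y_i)\le(1-2\tau)\log m$ for every $i$.

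For a set $B$ of action profiles, define $\Lambda(B)=\prod_{a\in B}\prod_ip_i(r_i(a))$, so that $\mathbb E\Lambda(B)=1$. For a nonempty product set, put $\sigma(B)=\sum_i|B_i|$. Call $S=\prod_iS_i$, with $|S_i|=k_i$, *good* if uniform mixing on $S$ satisfies (9) and
$$
\Lambda(B)\le m^{(1-\tau)\sigma(B)}\quad\text{for every nonempty product set }B\subseteq S. \tag{10}
$$

Consider the law with density $\Lambda(S)$. Under it, player $i$'s payoffs have density $p_i$ on $S$ and remain uniform elsewhere. We claim that $S$ is then good with probability $1-o(1)$.

By Hoeffding's inequality, with probability $1-o(1)$ every action in every $S_i$ earns within $\eta/2$ of $y_i$. By Chernoff's bound, some other action of player $i$ earns more than $x_i+\eta$ with probability at most $me^{-\ell_i\mathcal I(x_i+\eta)}=o(1)$. This gives (9).

Next, $\log\Lambda(B)$ is a sum of $|B|$ independent bounded terms. Since $|B|\le|B_i|\ell_i$ for every $i$, its mean satisfies
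$$
|B|\sum_i\mathcal I(y_i)\le(1-2\tau)\sigma(B)\log m,
$$
and $|B|=O(\sigma(B)\log m)$. By Hoeffding's inequality, (10) fails for $B$ with probability at most $m^{-c'\sigma(B)}$, for a constant $c'>0$. At most $k^s$ product subsets have $\sigma(B)=s$. A union bound proves the claim.

Return to the original law, and let $Z$ be the average of $\Lambda(S)\mathbf 1\{S\text{ is good}\}$ over all $S$. The claim says that $\mathbb EZ\to1$.

For two sets $S,S'$, put $s=\sum_i|S_i\cap S_i'|$. We have $\Lambda(S)\Lambda(S')=\Lambda(S\cap S')\Lambda(S\cup S')$. By (10), the expected product of their two terms is at most $m^{(1-\tau)s}$. The fraction of pairs with a given $s$ is at most $(k^2/m)^s$. Therefore
$$
\mathbb EZ^2\le\sum_{s\ge0}(k^2m^{-\tau})^s\to1.
$$
It follows that $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. □

**Proof of Theorem 4.** By Hoeffding's inequality and a union bound, with probability tending to one, uniform mixing guarantees each player $\frac12-\epsilon$. Also with probability tending to one, each player has a reply worth at least $1-\epsilon$ to every pure profile of the others. These facts give the upper inclusion and the assertion about pure strategies.

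Let $W=[\frac12+\epsilon,1-\epsilon]^n$, with center $c$. For $v\in W$, put
$$
\bar w(v)=v+\theta(c-v),\qquad x(v)=\frac{v-\gamma\bar w(v)}{1-\gamma}.
$$
Fix $\theta\in(0,1)$ so small that the compact set $x(W)$ lies in $(\frac12,1)^n$. Every point within $\rho=\theta(\frac14-\epsilon)$ of $\bar w(v)$, in the maximum norm, belongs to $W$. Put $\eta=\gamma\rho/(1-\gamma)$.

Apply Lemma 8, with tolerance $\eta/2$, to a finite $\eta/2$-net of $x(W)$. With probability tending to one, every $v\in W$ then has a profile $\alpha$ satisfying (9) for $x(v)$ and $\eta$.

As in [9], let each player's promise depend only on that player's action:
$$
w_i(a_i)=
\begin{cases}
\big(v_i-(1-\gamma)r_i(a_i,\alpha_{-i})\big)/\gamma,&\alpha_i(a_i)>0,\\
\bar w_i(v)-\rho,&\alpha_i(a_i)=0.
\end{cases}
$$
All promise vectors are within $\rho$ of $\bar w(v)$, so they lie in $W$. In the augmented game, supported actions earn exactly $v_i$ and the others earn at most $v_i$. Thus $W$ generates each of its points, and $W\subseteq U$. □

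### 6.3. Markov chain games

In a Markov chain game, the stage-game is selected by a finite, publicly observed Markov chain that actions do not affect [9]. Fix a stage equilibrium in each state. Let $v^*(s)$ be the payoff from always playing these equilibria, starting at $s$. Let $U(s)$ be the compact set of SPE payoffs from $s$.

**Theorem 5.** *If the chain has two distinct first-return paths from $s$ to $s$ with positive probability, then $U(s)$ fills its convex hull at $v^*(s)$ for every $\gamma\in(0,1)$. No regularity assumption is needed.*

**Proof.** Let the paths have lengths $l_1,l_2$ and probabilities $p_1,p_2$. Put $\rho_j=p_j\gamma^{l_j}$ and $X=U(s)-v^*(s)$. Play the fixed stage equilibria, unless the chain begins with one of the two paths. At the end of that path, switch to an SPE with payoff $v^*(s)+x$ or $v^*(s)+z$, respectively. Switching does not depend on actions, so this is an SPE. Hence $\rho_1X+\rho_2X\subseteq X$.

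The map $G(x,z)=\rho_1x+\rho_2z$ is a fork. Indeed, for $Y$ as in (F2), the number $\sup_{y\in Y}\operatorname{dist}(y,X)$ is at most $\rho_1$ times itself, so it is zero. Lemmas 3–5 use $\gamma$ only as a number in $(0,1)$. Lemma 5(b) therefore applies with $\rho_1$ in its place. □

## 7. Applications and comparison

### 7.1. Coordination

In the Battle of the Sexes, the three equilibria are regular and give each player three different payoffs. The mixed equilibrium has full rank. Its matrices $M(a)$ are $\frac29I$ at the two miscoordinated profiles, and $\operatorname{diag}(\frac49,\frac19)$ and $\operatorname{diag}(\frac19,\frac49)$ at the other two. The game is thus generic, and both minmax values are $2/3$.

By Theorem 2, for every $\gamma\in(0,1)$ and $L>1$ there is $t_0>0$ such that
$$
(\tfrac23+s,\ \tfrac23+t)\in U\qquad\text{whenever }0<s,t<t_0\text{ and }1/L\le s/t\le L.
$$
Part 3 explains why a grid computation can miss this wedge. As $\gamma\to0$, the area of $U$ vanishes faster than every power of $\gamma$.

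### 7.2. Emergence of cooperation

Following Stahl [19], the authors of [9] propose studying the SPE set across the family of prisoner's dilemmas in Fig. 2, where $b>1$ and $c>0$.

| | $\mathsf C$ | $\mathsf D$ |
|---|---|---|
| $\mathsf C$ | $1,\ 1$ | $-c,\ b$ |
| $\mathsf D$ | $b,\ -c$ | $0,\ 0$ |

*Fig. 2. A family of prisoner's dilemmas.*

**Corollary.** *In every game of Fig. 2, $U$ has positive area for every $\gamma>1-1/b$.*

**Proof.** We check the properties used in the proof of Theorem 3. The augmented game of grim trigger has two strict equilibria, and hence a regular completely mixed equilibrium $\alpha$. This has full rank, because each player strictly benefits when the other cooperates.

Choose weights $\lambda(\mathsf C),\lambda(\mathsf D)$ with sum one such that
$$
\lambda(\mathsf C)\big(1+(1-\gamma)c\big)+\lambda(\mathsf D)(1-\gamma)b=0.
$$
They exist and are nonzero, since $0<(1-\gamma)b<1$. Combining each player's equations (1) with these weights eliminates $\beta$. We obtain
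$$
M(a)=\operatorname{diag}\big(\lambda(a_1)\alpha_2(a_2),\ \alpha_1(a_1)\lambda(a_2)\big),
$$
which is invertible. Finally, both coordinates of $r(\mathsf C,\mathsf C)-r(\mathsf D,\mathsf D)$ are nonzero. □

The strict inequality cannot be dropped. Take $b=2$, $c=3$ and $\gamma=1/2$. SPE payoffs are nonnegative and sum to at most 2. Suppose player $i$ cooperates with positive probability, against an opponent who cooperates with probability $q$. The incentive constraint implies
$$
q\big(1+w_i(\mathsf C,\mathsf C)\big)-(1-q)\ge2q,
$$
that is, $q\,w_i(\mathsf C,\mathsf C)\ge1$. Then $q>0$, so the same reasoning applies to the opponent. Both players must therefore cooperate surely, with promise $(1,1)$. It follows that
$$
U=\{(0,0)\}\cup\{2^{-k}(1,1):k\ge0\}.
$$
This set is countable at the threshold and has positive area at every larger discount factor. The example also shows that Theorem 1 fails for regular pure equilibria.

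### 7.3. Comparison with earlier results

| Work | Discount factor | Public correlation | Payoffs obtained |
|---|---|---|---|
| [3] | Near one | No | Folk theorem, under a dimension condition |
| [5,6] | Given | Yes | Pure-action payoffs |
| [8] | Given | No | Pure-action fractals |
| [9] | Given | Optional | Approximate mixed-action payoffs |
| [11] | Given | No | Exact payoffs from self-supporting sets |
| Theorem 1 | Every positive value | No | Exact local convexification at any regular non-pure equilibrium |
| Theorem 4 | Any fixed positive value | No | Asymptotically the whole folk set, for independent uniform payoffs |

*Table 1. Results on SPE payoffs with perfect monitoring.*

## 8. Conclusion and future work

A deterministic path of play convexifies payoffs only when the players are patient. A regular non-pure equilibrium creates exponentially many histories, and these convexify payoffs locally at every discount factor. Under the rank and nonconstancy conditions of Theorem 1, the only first-order restrictions that remain are each player's best and worst equilibrium payoffs.

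Several questions remain open. We give no explicit lower bound on the size of the filled region, and we do not describe the boundary of $U$. Theorems 1–3 do not cover games with a unique, pure stage equilibrium in which grim trigger sustains nothing else. It would also be interesting to extend the argument to stochastic games, where actions affect transitions and postponing an equilibrium no longer simply rescales its payoff.

## References

[1] D. Fudenberg, E. Maskin, The folk theorem in repeated games with discounting or with incomplete information, Econometrica 54 (1986) 533–554.

[2] S. Sorin, On repeated games with complete information, Math. Oper. Res. 11 (1986) 147–160.

[3] D. Fudenberg, E. Maskin, On the dispensability of public randomization in discounted repeated games, J. Econ. Theory 53 (1991) 428–438.

[4] D. Abreu, D. Pearce, E. Stacchetti, Toward a theory of discounted repeated games with imperfect monitoring, Econometrica 58 (1990) 1041–1063.

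[5] K. Judd, S. Yeltekin, J. Conklin, Computing supergame equilibria, Econometrica 71 (2003) 1239–1254.

[6] D. Abreu, Y. Sannikov, An algorithm for two-player repeated games with perfect monitoring, Theor. Econ. 9 (2014) 313–338.

[7] Y. Yamamoto, The use of public randomization in discounted repeated games, Int. J. Game Theory 39 (2010) 431–443.

[8] K. Berg, M. Kitti, Fractal geometry of equilibrium payoffs in discounted supergames, Fractals 22 (2014) 1450016.

[9] A. Burkov, B. Chaib-draa, Computing equilibria in discounted dynamic games, Appl. Math. Comput. 269 (2015) 863–884.

[10] J. Ely, J. Hörner, W. Olszewski, Belief-free equilibria in repeated games, Econometrica 73 (2005) 377–415.

[11] K. Berg, G. Schoenmakers, Construction of subgame-perfect mixed-strategy equilibria in repeated games, Games 8 (4) (2017) 47.

[12] R. Starr, Quasi-equilibria in markets with non-convex preferences, Econometrica 37 (1969) 25–38.

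[13] D.-J. Feng, Y.-F. Wu, On arithmetic sums of fractal sets in $\mathbb R^d$, J. London Math. Soc. 104 (2021) 1035–1062.

[14] J. Harsanyi, Oddness of the number of equilibrium points: a new proof, Int. J. Game Theory 2 (1973) 235–250.

[15] G. Mailath, L. Samuelson, Repeated Games and Reputations, Oxford University Press, 2006.

[16] J.-P. Benoît, V. Krishna, Finitely repeated games, Econometrica 53 (1985) 905–922.

[17] F. Gül, D. Pearce, E. Stacchetti, A bound on the proportion of pure strategy equilibria in generic games, Math. Oper. Res. 18 (1993) 548–552.

[18] C. Butucea, Yu. Ingster, Detection of a sparse submatrix of a high-dimensional noisy matrix, Bernoulli 19 (2013) 2652–2688.

[19] D. Stahl, The graph of prisoners' dilemma supergame payoffs as a function of the discount factor, Games Econ. Behav. 3 (1991) 368–384.
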